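# Waiting Until the Last Chance: Near-Optimal Allocation over Time for Arbitrary Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with few treatments must decide whom to treat and when, while predictions improve and opportunities expire. Shirali, Procaccia, and Abebe solve this problem in the limit of many independent individuals with fixed risks and binary signals, in time exponential in the horizon. We study finite populations whose risks and observations evolve arbitrarily and may be arbitrarily correlated. The planner has only a simulator. For $N$ individuals, $T$ periods, and any budget, we give a policy that never overspends and earns $(1-\varepsilon)\mathrm{OPT}-\delta$, where $\mathrm{OPT}$ is the utility of the best adaptive policy. It runs in time $(NT/\delta)^{O(1)}\,2^{\mathrm{poly}(1/\varepsilon)}$, where the first exponent is an absolute constant. We prove unconditionally that exponential dependence on a power of $1/\varepsilon$ is necessary. The policy rests on a simple principle: almost nothing is lost by treating a person only when a simulated future suggests that the present opportunity is the last of its kind. We also give a polynomial-time approximation scheme for unequal costs and many budgets, provided that each treatment uses a small share of a bounded number of them.

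## 1 Introduction

Early warning systems in schools, hospitals, and housing agencies revise their predictions as new records arrive. A planner who waits can target better, but may lose the people most in need of help. Shirali, Procaccia, and Abebe (2025) formalized this tension and showed that waiting can reduce welfare. They also computed the best way to spread a budget over time, using $O(T^3 2^T)$ steps in the limit of many individuals.

Their solution works because a count of positive signals summarizes each individual. They identify changing risks, dependence between individuals, different starting points, and unequal costs as features outside their model. With these features, the state of the problem becomes the entire history of the entire population, together with the set of people already treated. This leaves two questions:

1. *Structure:* Of the $NT$ opportunities to treat someone, how many must the planner consider?
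2. *Computation:* Can the planner approach the best adaptive policy efficiently, with no assumption on how risks evolve?

We answer both, and determine the complexity of the problem up to the degrees of the polynomials involved.

**Theorem (Informal).** *For every population and budget, over-time allocation can be solved to relative error $\varepsilon$ and additive error $\delta$ in time $(NT/\delta)^{O(1)}\,2^{\mathrm{poly}(1/\varepsilon)}$. Every method needs $2^{(1/\varepsilon)^{\Omega(1)}}$ simulations in the worst case.*

We first show that a short simulation test discards all but a few opportunities per individual, however long the horizon. This compresses the problem to instances of polylogarithmic size. We then solve a general allocation problem with divisible resources. Our method updates quantities and prices on the whole scenario tree for logarithmically many rounds, and evaluates the few quantities it needs by flipping coins. Combining the two parts gives the theorem.

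Earlier polynomial-time guarantees under arbitrary correlations were additive. They covered a constant number of treatments, or allowed an error proportional to the total number of decisions. The closest multiplicative scheme covers one treatment and has a slightly superpolynomial running time (AmaniHamedani et al., 2026). Appendix B discusses these results and the origins of our techniques. All proofs are in Appendix C.

## 2 Model and preliminaries

**Observations.** There are $N$ individuals and $T$ periods. In period $t$ the planner sees an observation $\xi_t$, and we write $h_t=(\xi_1,\dots,\xi_t)$. The joint law of the observations is arbitrary. We take its support to be countable to avoid measurability issues. The size of the support plays no role.

**Allocation.** Treating individual $i$ in period $t$ has utility $X_{it}\in[0,1]$, a function of $h_t$. A policy decides whom to treat using the history and its own randomness. On every realization, it may treat each individual at most once, and at most $B\le N$ individuals in total. We write $\mathrm{OPT}$ for the supremum of expected total utility over all policies.

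We assume that treatment does not change the law of the observations. This loses nothing when individuals evolve independently given publicly observed common factors. In that case, the planner can continue a treated person's record by simulation.

**Example 2.1 (Fixed failure probabilities).** In Shirali et al. (2025), individual $i$ has a hidden failure probability $p_i$, and treatment has utility $u^t(p_i)$. After scaling utilities to $[0,1]$, this is our model with
$$X_{it}=\mathbf 1\{i\text{ is active at }t\}\cdot \mathbb E[u^t(p_i)\mid h_t].$$

**Access and running time.** Given a history, a simulator returns an independent sample of its continuation. We charge one unit for a simulator call, an evaluation of a utility or cost, an arithmetic operation, or a uniform random draw. A policy runs in time $\tau$ if its expected total cost is at most $\tau$ on every realization of the observations. Some additive error is needed, because sampling cannot detect very rare events that carry all the utility.

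**Annotations.** We often append to the current observation a random variable computed from the history and fresh randomness. We call this an *annotation*. Annotations do not change $\mathrm{OPT}$, since a policy could generate them itself. To simulate the annotated process, we simulate the original process and annotate the result.

Throughout, $0<\varepsilon\le 1/8$ and $0<\delta\le1/2$.

## 3 Last chances

This section shows that most opportunities can be ignored, and uses this fact to shrink the problem.

### 3.1 When waiting is safe

Suppose utilities take at most $R$ positive values. An *offer* is a pair $(i,t)$ with $X_{it}>0$. We examine offers in order of $t$, and then of $i$. The *class* of an offer is $(i,X_{it})$. An offer is *final* if no later offer has the same class.

The planner cannot tell whether an offer is final, but can run the following test.

**The last-chance test.** When an offer arrives, simulate $M$ independent continuations of the history. *Mark* the offer if it is final in at least one of them.

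**Theorem 3.1 (Last chances suffice).**

1. *For every policy, some policy that accepts only marked offers earns at least an $M/(M+1)$ fraction of its utility.*
2. *Each individual has at most $RM$ marked offers in expectation. For every positive integer $j$, the total number of marks reaches $2NRMj$ with probability at most $2^{-j}$.*

Neither bound depends on $T$. When the original policy would treat someone, the planner reserves a treatment and waits for a mark in the same class. The test is at least $M$ times as likely to raise a warning as the opportunity is to disappear without one.

### 3.2 Compressing the problem

Random partitioning reduces the budget and the population. Set
$$b_0=\lceil\varepsilon^{-3}\rceil,\qquad J=\max\{1,\lfloor B/b_0\rfloor\},\qquad b=\lfloor B/J\rfloor\le 2b_0,\qquad D=\lceil b/\varepsilon\rceil .$$
Assign each individual independently and uniformly to one of $J$ *blocks*, and to one of $D$ *groups* within that block. Each block becomes an allocation problem with budget $b$ and the original observations. Its individuals are its groups. The utility of a group is the largest current utility of a member, or zero if the group is empty.

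**Lemma 3.2 (Splitting).** *The expected sum of the optimal utilities of the blocks is at least $(1-6\varepsilon)\mathrm{OPT}$.*

An *$n$-offer instance* has $n$ steps. The history at step $s$ determines an owner $g_s$ and a utility $c_s\in[0,1]$. The planner may accept at most $b$ offers, with distinct owners.

**Theorem 3.3 (Compression).** *There is an $n=O(\varepsilon^{-6}\log^2(N/\delta))$ with the following property. Suppose an algorithm earns at least $1-\varepsilon$ times the optimum, minus $\varepsilon/n$, on every $n$-offer instance with budget $b$, in time $\tau$. Then the planner can earn $(1-12\varepsilon)\mathrm{OPT}-3\delta$ in the original problem, in time $\tau\cdot\mathrm{poly}(N,T,1/\delta,1/\varepsilon)$.*

The small instance needs additive accuracy only $\varepsilon/n$, even when $\delta$ is far smaller. We achieve this by sampling each future in proportion to the best utility it contains.

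## 4 Divisible allocation

We next consider a more general problem in which offers can be accepted fractionally. There are $n$ steps and $m$ resources, each of capacity one. The history $h_s$ determines a reward $c_s\in[0,1]$ and consumptions $a_{rs}\in[0,1]$. At most $d$ consumptions are nonzero at each step. The planner chooses $x_s\in[0,1]$ on seeing $h_s$, and maximizes $\mathbb E\sum_s c_sx_s$ subject to
$$\sum_s a_{rs}x_s\le1\qquad\text{for every resource } r \text{ and every realization.}$$

**Theorem 4.1 (Divisible allocation).** *A feasible policy earns $(1-\varepsilon)\mathrm{OPT}-\delta$ in time $\big(nm/(\varepsilon\delta)\big)^{O(d/\varepsilon^3)}$.*

### 4.1 Adjusting quantities and prices

Give each step a private resource that it consumes at rate one, and let $m$ and $d$ include these resources. The bound $x_s\le1$ is now a resource constraint. Raise every reward to at least $\delta/n$, which changes the utility of any feasible policy by at most $\delta$. Set
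$$C=\frac{8d}{\varepsilon},\qquad \eta=\frac{\varepsilon}{C},\qquad \sigma=\frac{\delta}{n+m},\qquad \Lambda=A\ln\frac{nm}{\varepsilon\delta},\qquad K=\Big\lceil\frac{\Lambda}{\varepsilon\eta}\Big\rceil,$$
where $A$ is a sufficiently large absolute constant.

The following iteration defines quantities $x_s$, which are functions of $h_s$, and prices $y_r$, which are functions of $h_n$. We will never store these functions.

**Algorithm 1 (Quantity and price adjustment).** Start from $x_s^0=y_r^0=\sigma$. In round $k=0,\dots,K-1$, omitting the superscript $k$, define
$$L_{rs}=\sum_{u\le s}a_{ru}x_u,\qquad L_r=L_{rn},$$
$$z_s=\frac1{c_s}\sum_r a_{rs}\,\mathbb E[y_r\mid h_s]+\frac{\varepsilon}{d}\sum_{r:\,a_{rs}>0}L_{rs},\qquad w_s=\frac1{1+\varepsilon z_s},$$
$$\ell_r=\sum_s a_{rs}w_sx_s,\qquad \phi_r=\frac{\eta\ell_r}{1+\eta L_r}.$$
Then update
$$x_s^{k+1}=x_s\,(1+\eta-\eta z_sw_s),\qquad y_r^{k+1}=y_r\,(1-\eta+\phi_r).$$

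The first term of $z_s$ compares the expected price of an offer with its reward. The second is a congestion charge. It keeps loads bounded while prices catch up, and it is small on average over the rounds. We use a bar to denote an average over $k=0,\dots,K-1$.

**Lemma 4.2 (Convergence).** *We always have $x_s^k\le C$. With probability at least $1-\delta/(nC)$, every resource satisfies $\bar L_r\le1+8\varepsilon$. Moreover,*
$$\mathbb E\sum_s c_s\bar x_s\ge(1-5\varepsilon)\mathrm{OPT}-2\delta .$$

### 4.2 Evaluating the iteration with coins

Estimating every conditional expectation accurately would multiply the cost by a polynomial in each round. We instead sample from the exact iterates, at a constant factor per round.

A *site* $e$ is a pair $(s,h_s)$ or $(r,h_n)$. Let $v^k(e)$ be the corresponding quantity or price, and set $\theta^k(e)=v^{k+1}(e)/(2v^k(e))$. Since $0\le z_sw_s\le1/\varepsilon$ and $0\le\phi_r\le1$,
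$$v^k(e)=\sigma2^k\prod_{j<k}\theta^j(e),\qquad \theta^j(e)\in[1/4,1].\tag{1}$$

**Lemma 4.3 (Exact coins).** *At any site, a coin with heads probability exactly $\theta^k(e)$ can be flipped in expected time $16^k\,\mathrm{poly}(n,m,1/\delta)$.*

For fixed $d$ and $\varepsilon$, the number of rounds is logarithmic, so this cost is polynomial.

### 4.3 Unequal costs and several budgets

Theorem 4.1 also applies to indivisible treatments that are small relative to the budgets. These budgets may be for money, staff, regions, or single periods.

**Corollary 4.4.** *Suppose there are $n$ options, each specifying an individual, a period, and a type of treatment, and each individual may be treated once. Suppose each option uses at most $d$ of $m$ budgets, and at most an $\varepsilon^3/d$ fraction of each. Utilities and costs may depend on the history. Then a feasible policy earns $(1-6\varepsilon)\mathrm{OPT}-\delta$ in time $\big(nm/(\varepsilon\delta)\big)^{O(d/\varepsilon^3)}$.*

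## 5 Over-time allocation

We now return to indivisible, unit-cost treatments and a budget of any size.

### 5.1 An algorithm for every budget

With a single resource, a fractional solution describes a randomized stopping time. Theorem 4.1 can therefore choose when to spend the first treatment, with a recursive policy spending the rest.

**Lemma 5.1 (Small instances).** *On an $n$-offer instance with budget $b$, and for any $\beta\in(0,1/2]$, a policy earns $(1-\varepsilon)\mathrm{OPT}-\beta$ in time $\big(nb/(\varepsilon\beta)\big)^{O(b^4/\varepsilon^3)}$.*

After compression, the exponent depends only on $\varepsilon$, and the base is polynomial in $1/\varepsilon$ and $\log(N/\delta)$. This gives our main result.

**Theorem 5.2 (Near-optimal over-time allocation).** *For every observation process and every budget, a feasible policy earns at least $(1-\varepsilon)\mathrm{OPT}-\delta$ in time*
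$$(NT/\delta)^{O(1)}\cdot2^{O(\varepsilon^{-16})}.$$
*The implied constants are absolute.*

The guarantee becomes purely multiplicative whenever $\mathrm{OPT}$ is at least inverse polynomial. With stronger access to the process, even that condition is unnecessary. AmaniHamedani et al. (2026) consider choosing one of $n$ correlated nonnegative rewards $X_1,\dots,X_n$, supported on $m$ values. Their oracles return next-step probabilities and $Z_t=\mathbb E[\max_sX_s\mid h_t]>0$. Their running time has exponent $O(\log^*n+1/\varepsilon)$. We remove both terms from the exponent.

**Corollary 5.3.** *In that model, a $(1-\varepsilon)$-approximation to the optimal policy runs in time $(nm)^{O(1)}\,2^{O(\varepsilon^{-16})}$.*

### 5.2 Limits of efficient allocation

The second factor in Theorem 5.2 cannot be made polynomial, or even quasi-polynomial.

**Theorem 5.4 (Lower bound).** *For every sufficiently small $\varepsilon$, an algorithm that guarantees $(1-\varepsilon)\mathrm{OPT}-\varepsilon$ needs $2^{\Omega(\varepsilon^{-1/5})}$ simulator calls in expectation on some instance with $N,T\le1/\varepsilon$. This holds even with unlimited computation.*

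Theorem 5.2 assumes equal costs, and Corollary 4.4 assumes small costs. Some restriction of this kind is necessary.

**Proposition 5.5.** *Suppose the cost of treatment may depend arbitrarily on the period. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is an $\varepsilon>0$ for which no polynomial-time policy guarantees $(1-\varepsilon)\mathrm{OPT}$. This holds with two periods, one budget, and $\mathrm{OPT}\ge1$.*

## 6 Discussion

Long horizons, changing risks, and dependence between individuals add only a polynomial factor to the cost of allocating over time. The exponential cost comes from precision alone. The last-chance test also gives a usable account of waiting. A planner can postpone a treatment as long as a few simulated futures all contain an equally good opportunity for the same person.

Our full algorithm is not practical, and the powers of $1/\varepsilon$ in the upper and lower bounds are far apart. We do not resolve whether the exponent in Theorem 4.1 must grow with $d$. Our guarantees also require an accurate simulator. They do not cover spillovers, or settings where treating one person hides information about others.

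## A Notational conventions

| Symbol | Meaning |
|---|---|
| $N,\ T,\ B$ | Population size, horizon, and budget |
| $J,\ D,\ b$ | Number of blocks, groups per block, and budget per block |
| $R,\ M$ | Number of utility values, and simulations per test |
| $n,\ m,\ d$ | Numbers of steps, resources, and resources per step |
| $x_s^k,\ y_r^k,\ L_r^k$ | Quantity, price, and load in round $k$ |

## B Related work

**Planning with a simulator.** Sparse sampling (Kearns et al., 2002) and multistage sample averaging (Swamy and Shmoys, 2012) allow arbitrary dependence, at a cost exponential in the horizon. Goldberg and Chen (2018) approximate a single stopping problem to additive error $\varepsilon$ in time $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$. Cetin et al. (2025) describe an extension by Chen to a constant number of stops. AmaniHamedani et al. (2026) give the multiplicative scheme discussed in Section 5. They also show that sampling alone cannot give a purely multiplicative scheme.

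Cetin et al. (2025) and Zhang and Jaillet (2025) run gradient methods on the scenario tree and evaluate the iterates only where needed. Algorithm 1 follows this viewpoint. Their error is $\varepsilon$ times the number of decisions, and their cost is exponential in a power of $1/\varepsilon$. These bounds do not give an efficient relative guarantee when only a vanishing fraction of the offers can be accepted.

**Techniques.** Random grouping is the idea behind color-coding (Alon et al., 1995). Using concentration for large capacities and dynamic programming for small ones appears in Anari et al. (2019). The last-chance test is related to stopping on the last success (Bruss, 2000), although it makes no independence assumption. Weighting paths by their largest reward follows Jamshidian (2007) and AmaniHamedani et al. (2026).

Coupled multiplicative updates appear in Grigoriadis and Khachiyan (1995) and Koufogiannakis and Young (2014). Our sampler is a Bernoulli race in the sense of Dughmi et al. (2017). Testing levels in order and abandoning a sample early resembles the method of Kapralov et al. (2020). The lower bound combines secret sharing (Shamir, 1979) with the soundness argument of the sum-check protocol (Lund et al., 1992).

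## C Missing proofs

### C.1 Proof of Theorem 3.1

For an offer $o$, let $f_o$ be its probability of being final given the history at its arrival. It is marked with probability $1-(1-f_o)^M$. Given the history, the test is independent of the real future.

*Part 1.* Run the given policy in the background. Whenever it accepts an offer, accept instead the first marked offer of that class, starting with the current one. This is feasible, and it earns the same utility unless no such mark occurs.

Condition on everything known at the background acceptance, before that offer is tested. Let $E_o$ be the event that $o$ is this offer or a later one of its class, and that we are still waiting when $o$ arrives. Then
$$\Pr(\text{success})=\mathbb E\sum_o\mathbf 1_{E_o}\big(1-(1-f_o)^M\big),\qquad \Pr(\text{failure})=\mathbb E\sum_o\mathbf 1_{E_o}(1-f_o)^Mf_o .$$
Since $1-(1-f)^M\ge Mf(1-f)^M$, success has probability at least $M/(M+1)$.

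*Part 2.* An offer is marked with probability at most $Mf_o$, and each class has at most one final offer. Each class therefore receives at most $M$ marks in expectation. The same argument applies conditionally after any mark, so the expected number of further marks is at most $NRM$. By Markov's inequality, $2NRM$ further marks occur with conditional probability at most $1/2$. Apply this $j$ times. ∎

### C.2 Proof of Lemma 3.2

Run any policy in the background, independently of the partition. Keep each of its selections independently with probability $1-\varepsilon$. Carry out a kept selection if its block has budget left and its group is unused. This defines a feasible policy for each block.

Condition on the observations and the background selections, and fix a kept individual $i$. If $J=1$, the budget never prevents treating $i$. Otherwise $b\ge\varepsilon^{-3}$. The number of other kept individuals in the block of $i$ is then binomial, with mean at most
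$$(1-\varepsilon)(b+1)\le b-\varepsilon b/2 .$$
By Chebyshev's inequality, it reaches $b$ with probability at most $4/(\varepsilon^2b)\le4\varepsilon$.

In either case, another kept individual shares the group of $i$ with probability at most $b/D\le\varepsilon$. Each background selection is thus carried out with probability at least $(1-\varepsilon)(1-5\varepsilon)\ge1-6\varepsilon$. ∎

### C.3 Proof of Theorem 3.3

Apply Lemma 3.2, fix a block, and put $\delta'=\delta/N$.

**Step 1: Rounding.** Round each positive utility down to a power of $1-\varepsilon$, and replace the result by zero if it is below $\delta'$. This leaves at most $R=\lceil1+\varepsilon^{-1}\ln(1/\delta')\rceil$ positive values. The optimum loses at most a factor $1-\varepsilon$ and an additive $b\delta'$.

**Step 2: Marking.** Annotate the offers using the last-chance test with $M=\lceil1/\varepsilon\rceil$. Retain only the first
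$$n=2DRM\lceil\log_2(1/\delta')\rceil=O\big(\varepsilon^{-6}\log^2(N/\delta)\big)$$
marked offers. By Theorem 3.1, the optimum again loses at most a factor $1-\varepsilon$ and an additive $b\delta'$.

We regard the result as an $n$-offer instance. Its history $h_s$ is the annotated history up to the $s$th mark. If there is no such mark, $h_s$ is the complete annotated history and the offer has utility zero. A continuation of this instance can be simulated in polynomial time. Call its law $P$ and its optimum $\mathrm{OPT}'$.

**Step 3: Reweighting.** Define
$$H=\max\{\delta',c_1,\dots,c_n\},\qquad Z_s=\mathbb E_P[H\mid h_s],\qquad \frac{dQ}{dP}=\frac H{Z_0},$$
where $Z_0=\mathbb E_PH$. To sample a continuation under $Q$, sample continuations under $P$ and accept each with probability $H$. This takes at most $1/\delta'$ trials in expectation.

On histories of length $s$, the density of $Q$ is $Z_s/Z_0$. Hence every policy, with acceptance indicators $I_s$, satisfies
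$$\mathbb E_P\sum_sc_sI_s=Z_0\,\mathbb E_Q\sum_s\frac{c_s}{Z_s}I_s.\tag{2}$$
Accepting only the $s$th offer is a feasible policy, so we also have
$$Z_0\le\delta'+n\,\mathrm{OPT}'.\tag{3}$$

**Step 4: Estimating the new utilities.** Annotate step $s$ with $\hat c_s=c_s/\hat Z_s$. Here $\hat Z_s$ is the mean of $H$ over $\lceil n^4/(\varepsilon\delta')^2\rceil$ continuations of $h_s$ drawn under $P$. Since $H\ge c_s$, we have $\hat c_s\in[0,1]$. Moreover,
$$\mathbb E\Big[\big|\hat c_s-c_s/Z_s\big|\;\Big|\;h_s\Big]\le\frac{\mathbb E\big[|\hat Z_s-Z_s|\mid h_s\big]}{\delta'}\le\frac{\varepsilon}{n^2}.$$
Replacing $c_s/Z_s$ by $\hat c_s$ therefore changes the $Q$-utility of any policy by at most $\varepsilon/n$.

Give the assumed algorithm the simulator for $Q$ and the utilities $\hat c_s$, and run it on the real observations. By (2) and (3), it earns at least
$$(1-\varepsilon)\mathrm{OPT}'-3\varepsilon Z_0/n\ \ge\ (1-4\varepsilon)\mathrm{OPT}'-\delta'.$$

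Finally, sum over the blocks and use $Jb\le N$. The total is at least $(1-12\varepsilon)\mathrm{OPT}-3\delta$. Each of the four steps has polynomial overhead, uniformly over histories. ∎

### C.4 Proof of Lemma 4.2

We use $\eta C=\varepsilon$, $\eta\le\varepsilon^2$, and $1\le\Lambda\le\varepsilon\eta K$. We also use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$.

**Step 1: Loads stay bounded.** Fix a resource $r$. If $a_{rs}>0$ and $L_{rs}\ge C/2$, then $z_s\ge4$ and $z_sw_s\ge2$. In that case $x_s$ is multiplied by at most $1-\eta$. The other steps contribute at most $C/2$ to $L_r$, and their quantities are multiplied by at most $1+\eta$. Thus
$$L_r^{k+1}\le(1-\eta)L_r^k+\eta C .$$
Since $L_r^0\le1$, every load is always at most $C$. The private resources then give $x_s^k\le C$.

**Step 2: Utility pays for the prices.** Let $U_k=\mathbb E\sum_sc_sx_s^k$ and $Y_k=\mathbb E\sum_ry_r^k$. Drop the congestion term from $z_s$. Since $a_{rs}w_sx_s$ is a function of $h_s$, the tower property gives
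$$U_{k+1}\le(1+\eta)U_k-\eta\,\mathbb E\sum_ry_r^k\ell_r^k .$$
Since $\phi_r\le\eta\ell_r$,
$$Y_{k+1}\le(1-\eta)Y_k+\eta\,\mathbb E\sum_ry_r^k\ell_r^k .$$
Add these inequalities, sum over the rounds, and use $U_0+Y_0\le\delta$. We obtain $Y_K+\eta K\bar Y\le\delta+\eta K\bar U$. Therefore,
$$\bar Y\le\bar U+\delta,\qquad Y_K\le1+\eta KnC.\tag{4}$$

Let $\mathcal G$ be the event that $y_r^K\le\sigma e^\Lambda$ for all $r$. Since $\eta K\le2\Lambda/\varepsilon$, Markov's inequality gives
$$\Pr(\mathcal G^c)\le\frac{1+2\Lambda nC/\varepsilon}{\sigma e^\Lambda}\le\frac{\delta}{nC}$$
for a sufficiently large absolute constant $A$. We also take $A$ large enough that $C\le\sigma e^\Lambda$.

**Step 3: Average loads are nearly feasible.** On $\mathcal G$, we have $\sum_k\ln(1-\eta+\phi_r^k)\le\Lambda$. Step 1 gives $\phi_r^k\le\varepsilon$, so $(\phi_r^k-\eta)^2\le\varepsilon\phi_r^k+\varepsilon\eta$. It follows that
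$$(1-\varepsilon)\bar\phi_r\le(1+2\varepsilon)\eta .$$
Step 1 also gives $\phi_r^k\ge\eta\ell_r^k/(1+\varepsilon)$. Hence $\bar\ell_r\le1+5\varepsilon$.

Because $z_sw_s=(1-w_s)/\varepsilon$, the quantity update implies
$$L_r^{k+1}-L_r^k=\frac\eta\varepsilon\big(\ell_r^k-(1-\varepsilon)L_r^k\big).$$
Summing over the rounds and using $L_r^0\le1$ gives $(1-\varepsilon)\bar L_r\le\bar\ell_r+\varepsilon$. Thus $\bar L_r\le1+8\varepsilon\le2$ on $\mathcal G$.

**Step 4: Average prices cover the rewards.** Since $x_s^K\le C\le\sigma e^\Lambda$,
$$\sum_k\ln(1+\eta-\eta z_s^kw_s^k)\le\Lambda .$$
The bounds $0\le zw\le1/\varepsilon$ give $\eta^2(1-zw)^2\le\varepsilon\eta(1+zw)$. Together with $zw\le z$, this yields
$$\bar z_s\ge\frac{1-2\varepsilon}{1+\varepsilon}\ge1-3\varepsilon .$$
On $\mathcal G$, Step 3 bounds the average congestion charge by $2\varepsilon$. Therefore, on every realization,
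$$\sum_ra_{rs}\,\mathbb E[\bar y_r\mid h_s]\ge(1-5\varepsilon)\,c_s\mathbf 1_{\mathcal G}.$$

Let $x^*$ be any feasible policy. By averaging over its randomness, we may assume that $x_s^*$ is a function of $h_s$. Multiply the last inequality by $x_s^*$, sum over $s$, and take expectations:
$$(1-5\varepsilon)\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_sc_sx_s^*\Big]\le\mathbb E\sum_r\bar y_r\sum_sa_{rs}x_s^*\le\bar Y .$$
The event $\mathcal G^c$ contributes at most $n\Pr(\mathcal G^c)\le\delta$ to the utility of $x^*$. Inequality (4) completes the proof. ∎

### C.5 Proof of Lemma 4.3

Call a coin with heads probability $\theta^j(e)$ a *level-$j$ coin*. Every flip and simulator call below uses fresh randomness. We construct the coins by induction on the level.

**The race.** Suppose we know a number $\Gamma\ge0$ and can sample sites from a distribution $\nu$. Put $G=\Gamma\sigma2^k$ and repeat the following.

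1. With probability $1/(1+G)$, halt and return *none*.
2. Otherwise, draw $e\sim\nu$ and flip its coins of levels $0,\dots,k-1$ in order. Abandon $e$ at the first tails. If all are heads, halt and return $e$.

By (1), a given iteration returns $e$ with probability $\Gamma\nu(e)v^k(e)/(1+G)$. Writing $S=\Gamma\,\mathbb E_\nu v^k$, the output of the race therefore satisfies
$$\Pr(\text{none})=\frac1{1+S},\qquad \Pr(e)=\frac{\Gamma\nu(e)v^k(e)}{1+S}.\tag{5}$$

The expected number of iterations is at most $1+G$. Whenever the race begins a level-$j$ flip, it halts in that iteration with conditional probability at least $4^{-(k-j)}$. So it directly requests at most $4^{k-j}$ level-$j$ flips in expectation.

**Quantity sites.** At $(s,h_s)$, the number $\varepsilon z_s$ is a linear combination of the terms $\mathbb E[y_r\mid h_s]$ and the terms $x_u$ with $u\le s$. Its coefficients are nonnegative and computable from $h_s$. Their sum $\Gamma$ is at most $dn/\delta+n$.

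To sample from $\nu$, choose a term in proportion to its coefficient. For a term $x_u$, return $(u,h_u)$. For a price term, simulate a continuation and return $(r,h_n)$. Then $S=\varepsilon z_s$, so the race returns *none* with probability $w_s$. Since
$$\theta^k=w_s\cdot\frac{1+\eta}2+(1-w_s)\cdot\frac{1+\eta-\eta/\varepsilon}2,$$
one further flip with known bias produces the required coin.

**Price sites.** At $(r,h_n)$, run a race for $S=\sum_s\eta a_{rs}x_s=\eta L_r$. If it returns a site $(s,h_s)$, run the race just described at that site. Declare success if this second race returns *none*. By (5), success has probability
$$\sum_s\frac{\eta a_{rs}x_sw_s}{1+\eta L_r}=\phi_r .$$
Output heads with probability $(2-\eta)/2$ after a success, and with probability $(1-\eta)/2$ otherwise.

**Cost.** Let $\tau_k$ be the supremum over sites of the expected cost of a level-$k$ coin. Each coin uses at most two races. The decision to request a flip is made before that flip's randomness is drawn. Hence, for some $F=\mathrm{poly}(n,m,1/\delta)$,
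$$\tau_k\le F2^k+2\sum_{j<k}4^{k-j}\tau_j .$$
Induction gives $\tau_k\le3F\cdot16^k$. ∎

### C.6 Proofs of Theorem 4.1 and Corollary 4.4

*Theorem 4.1.* At step $s$, choose $k$ uniformly from $\{0,\dots,K-1\}$ and flip the first $k$ coins at the current site. Record $\sigma2^k$ if all are heads, and zero otherwise. By (1), this is an unbiased estimate of $\bar x_s$ that is bounded by $2^K$. The mean of $4^K\mathrm{poly}(n,m,1/\delta,1/\varepsilon)$ repetitions is within $\varepsilon\delta/n$ of $\bar x_s$, except with probability $\delta/(n^2C)$.

Divide this mean by $1+9\varepsilon$, reduce it if necessary to respect the remaining capacities, and allocate the result. This policy is always feasible.

Suppose all estimates are accurate and the load bounds of Lemma 4.2 hold. Then no reduction occurs, and the utility is at least $(\sum_sc_s\bar x_s-\delta)/(1+9\varepsilon)$. The complementary event has probability at most $2\delta/(nC)$, and $\sum_sc_s\bar x_s\le nC$ always. The expected utility is thus at least $(1-O(\varepsilon))\mathrm{OPT}-O(\delta)$.

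By Lemma 4.3, the running time is $2^{O(K)}$, with $K=O\big(d\varepsilon^{-3}\log(nm/(\varepsilon\delta))\big)$. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎

*Corollary 4.4.* Treat the options of each period as consecutive steps, and add a unit resource for each individual. Let $x$ be the policy from Theorem 4.1. Each individual draws an independent uniform threshold in $[0,1]$. Propose an option when that individual's running total of $(1-\varepsilon)x_s$ first passes the threshold, and accept it if it fits.

Condition on the observations and on $x$. Option $s$ is proposed with probability $(1-\varepsilon)x_s$. On any budget it uses, the proposals of the other individuals have total consumption with mean at most $1-\varepsilon$ and variance at most $\varepsilon^3/d$. By Chebyshev's inequality, they leave too little room with probability at most $4\varepsilon/d$. So $s$ is accepted with probability at least $(1-\varepsilon)(1-4\varepsilon)x_s$. The claim follows because the fractional optimum is at least the integral one. ∎

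### C.7 Proofs of Lemma 5.1, Theorem 5.2, and Corollary 5.3

*Lemma 5.1.* Put $\varepsilon'=\varepsilon/b$ and $\beta'=\beta/(3b)$. Let $\mathrm{OPT}_j(S,h)$ be the optimal future utility after history $h$, when $j$ treatments remain and the owners in $S$ have been used. We construct policies $\pi_j$ whose utilities satisfy
$$W_j(S,h)\ge(1-\varepsilon')^j\,\mathrm{OPT}_j(S,h)-3j\beta'\tag{6}$$
for all $S$ and $h$. The policy $\pi_0$ does nothing.

For $j\ge1$, define at each later step
$$V_s=\mathbf 1\{g_s\notin S\}\,\big(c_s+W_{j-1}(S\cup\{g_s\},h_s)\big).$$
Annotate that step with an estimate $\hat V_s\in[0,b]$, obtained from $\lceil(bn/\beta')^2\rceil$ simulated runs of $\pi_{j-1}$. Then $\sum_s\mathbb E|\hat V_s-V_s|\le\beta'$.

Apply Theorem 4.1 to the annotated process, with the single constraint $\sum_sx_s\le1$, rewards $\hat V_s/b$, and accuracies $\varepsilon'$ and $\beta'/b$. Stop when the running total of $x_s$ first passes an independent uniform threshold. If the current owner is unused, accept the offer and continue with a fresh run of $\pi_{j-1}$. This defines $\pi_j$, and
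$$W_j(S,h)=\mathbb E\sum_sx_sV_s\ge(1-\varepsilon')\sup_\rho\mathbb EV_\rho-3\beta'.$$
Here $\rho$ ranges over stopping times, and never stopping earns zero.

Take $\rho$ to be the first acceptance of an arbitrary policy. The induction hypothesis then gives
$$\sup_\rho\mathbb EV_\rho\ge(1-\varepsilon')^{j-1}\mathrm{OPT}_j(S,h)-3(j-1)\beta'.$$
This proves (6), and the case $j=b$ is the required guarantee.

All time bounds hold uniformly over histories. Each level therefore multiplies the expected running time by at most $\big(nb/(\varepsilon\beta)\big)^{O(b^3/\varepsilon^3)}$, and there are $b$ levels. ∎

*Theorem 5.2.* Use Lemma 5.1 with $\beta=\varepsilon/n$ in Theorem 3.3. Let $\lambda=1+\ln(N/\delta)$. Since $b=O(\varepsilon^{-3})$, each small instance takes time at most $(\lambda/\varepsilon)^\kappa$ for an integer $\kappa=O(\varepsilon^{-15})$. The inequality $\lambda^\kappa\le\kappa!\,e^\lambda$ gives
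$$(\lambda/\varepsilon)^\kappa\le\frac{eN}\delta\Big(\frac\kappa\varepsilon\Big)^\kappa=\frac N\delta\cdot2^{O(\varepsilon^{-16})}.$$
Replace $\varepsilon$ by $\varepsilon/12$ and $\delta$ by $\delta/3$. ∎

*Corollary 5.3.* The oracles let us sample exactly from the law $Q$ whose transition probabilities are the original ones multiplied by $Z_{t+1}/Z_t$. They also give the utilities $X_t/Z_t\in[0,1]$. As in (2) and (3), every policy's utility is divided by $Z_0$, and the new optimum is at least $1/n$. Apply Theorem 5.2 with $N=B=1$, relative error $\varepsilon/2$, and additive error $\varepsilon/(2n)$. ∎

### C.8 Proof of Theorem 5.4

Take $k\ge9$ and a prime $q$ with $8k\le q\le16k$. A *line* is a polynomial of degree at most one over $\mathbb F_q$.

**Step 1: A hidden tree.** Consider a tree of depth $k$ in which the children of each internal node are indexed by $\mathbb F_q\setminus\{0\}$. Give the root a uniformly random label in $\mathbb F_q$. An internal node with label $\alpha$ receives the line $z\mapsto\alpha+\gamma z$, where $\gamma$ is independent and uniform. Its child $r$ receives the label $\alpha+\gamma r$. Each realization of this tree will define one instance.

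For any fixed set of fewer than $2^k$ leaves, the law of their labels does not depend on the root label. We prove this by induction on the depth, the case of depth zero being trivial. At most one child subtree contains $2^{k-1}$ or more of the leaves. The label of that child is uniform, whatever the root label is. Given the children's labels, the subtrees are independent. By induction, the selected labels in each remaining subtree have a law that does not depend on the label of that subtree's root. This proves the claim.

The same holds for adaptively chosen leaves. Once the chooser's randomness is fixed, each possible transcript is the event that a fixed set of leaves has specified labels.

**Step 2: The population.** There is an individual $(t,P)$ for each $t\in\{1,\dots,k\}$ and each line $P$. Those with a given $t$ form *cohort* $t$. Set
$$N=kq^2,\qquad B=N-k+1,\qquad T=k+1 .$$
In period $t\le k$, cohort $t$ has utility $1/2$ and everyone else has utility zero. At the start of period $t+1$, the planner observes an independent uniform $r_t\in\mathbb F_q\setminus\{0\}$.

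In the last period, the planner also observes the label $\alpha^*$ of the leaf $(r_1,\dots,r_k)$. A uniformly random set from the following list then has utility one, and everyone else has utility zero:

- cohort $t$, for each $t\le k$;
- $\{(t,P):P(r_t)\ne a\}\cup\{(t+1,P):P(0)=a\}$, for each $t<k$ and $a\in\mathbb F_q$;
- $\{(k,P):P(r_k)=\alpha^*\}$.

The list has between $(k-1)(q+1)$ and $kq$ entries. Each individual belongs to at most $q+1$ of them. A simulator call reveals at most one leaf label, and nothing else about the hidden tree.

**Step 3: Nearly optimal runs.** Consider the policy that treats all of cohort $t$ in period $t$, except for the true line at node $(r_1,\dots,r_{t-1})$. It keeps one treatment, and its untreated individuals meet every listed set. Hence
$$\mathrm{OPT}\ge V:=(N-k)/2+1 .$$

Call a run *perfect* if exactly one treatment remains for the last period, every earlier treatment earned $1/2$, and the untreated individuals meet every listed set. We claim that every other run earns at most $V-1/(kq)$, in expectation over the final set. Suppose $j$ treatments remain, so that $k-1+j$ individuals are untreated.

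- If $j=0$, the utility is at most $V-1/2$.
- If $j=1$, a wasted treatment loses $1/2$, and a missed set loses at least $1/(kq)$.
- If $j\ge2$, the final set contains at most $1+j/(k-1)$ untreated individuals in expectation. The utility is then at most $V-(j-1)/2+j/(k-1)\le V-1/4$.

**Step 4: Perfect runs require the root label.** Let $P_t$ be the first line of cohort $t$, in a fixed order, that is untreated at the end of period $t$. If there is none, choose $P_t$ arbitrarily. It is determined before $r_t$ is drawn. In a perfect run, $P_t$ is the only untreated line of its cohort, and
$$P_{t+1}(0)=P_t(r_t)\quad(t<k),\qquad P_k(r_k)=\alpha^* .$$
Two distinct lines agree at no more than one point. So if $P_1(0)$ is not the root label, the run is perfect with probability at most $k/(q-1)$.

Suppose an algorithm makes at most $2^k/4$ simulator calls in expectation on every instance. By Markov's inequality and Step 1, $P_1(0)$ equals the root label with probability at most $1/4+1/q$. A perfect run thus has probability at most
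$$\frac14+\frac1q+\frac k{q-1}\le\frac12 .$$
On some instance, the algorithm therefore earns at most $V-1/(2kq)$.

If $\varepsilon\le1/(5k^2q^3)$, then $\varepsilon V+\varepsilon\le2\varepsilon N<1/(2kq)$, so the algorithm violates the guarantee. Choose the largest $k$ with $5k^2(16k)^3\le1/\varepsilon$. Then $k=\Theta(\varepsilon^{-1/5})$ and $N,T\le1/\varepsilon$. ∎

### C.9 Proof of Proposition 5.5

For some constant factor, it is NP-hard to approximate the maximum independent set in cubic graphs within that factor (Alimonti and Kann, 2000). Take a cubic graph with $N$ vertices, edge set $E$, and independence number $\alpha\ge N/4$.

The individuals are the vertices, and the budget is $2N+1$. In the first period, each treatment costs one and has utility $1/|E|$. In the second period, each treatment costs $N+1$, and only the endpoints of a uniformly random edge have utility, equal to one. The budget always allows exactly one treatment in the second period.

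Suppose the planner first treats a set $I$ spanning $e(I)$ edges. The best resulting utility is
$$1+\frac{|I|-e(I)}{|E|}.$$
Deleting one endpoint of each spanned edge leaves an independent set of size at least $|I|-e(I)$. Hence $\mathrm{OPT}=1+\alpha/|E|\le2$.

A $(1-\varepsilon)$-approximate policy thus yields an independent set of expected size at least $\alpha-2\varepsilon|E|\ge(1-12\varepsilon)\alpha$. For small $\varepsilon$, repeating the policy and keeping the largest set would place NP in BPP. ∎
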